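# Forwarding Sparse Estimates: Iterative Hard Thresholding with One Gaussian Measurement per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed hard thresholding algorithms such as MoDiFIGHT save communication by exchanging only sparse estimates, but their guarantees require well-conditioned measurements at individual nodes. We show that one Gaussian measurement per node suffices if the network is large and estimates are forwarded rather than averaged. The main result concerns plain stochastic hard thresholding, with a constant step size, $s$ retained entries and one new measurement per step. With high probability it converges linearly to any fixed $K$-sparse vector in $\mathbb R^n$, down to a floor proportional to the noise. For any fixed $\gamma>0$, the error bound halves every $\tilde O(nK)$ steps if $s=K\le n^{1/3-\gamma}$, and every $\tilde O(n)$ steps if $s=2K\le n^{1/2-\gamma}$. With noise, and in an explicit range of parameters, the second choice uses the fewest bits of any interactive protocol, up to polylogarithmic factors. In contrast, noiseless MoDiFIGHT with the same step size and small averaging weights, started at zero, stays near zero forever.

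## I. Introduction

Consider a connected network of $L$ nodes that observe an unknown $K$-sparse vector $x^\star\in\mathbb R^n$ through linear measurements. Mukhopadhyay and Chakraborty [1] proposed two diffusion algorithms for this problem, DiFIGHT and MoDiFIGHT. In MoDiFIGHT a node takes a gradient step on its own data and transmits only the $K$ largest entries of the result. The aim of thresholding before transmission is to keep messages short. The aim of cooperation is to recover $x^\star$ when no node could do so alone. We ask whether both aims can be met together.

The contraction condition of [1] cannot hold when every node has fewer than $3K$ measurements. Other analyses of methods with sparse messages also assume a restricted isometry or incoherence property at each node [2], [3]. Guarantees that use only the pooled data are available when gradients are aggregated or tracked across the network [4], [5].

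The same obstacle appears in stochastic hard thresholding. Keeping the $s$ largest entries can enlarge the squared distance to a $K$-sparse vector by a factor $1+\Theta(\sqrt{K/s})$ [7]. A step on one Gaussian measurement typically shrinks it by only $1-O(1/s)$. Existing analyses therefore use well-conditioned blocks of measurements [6], variance reduction or growing batches [7], [8], or one thresholding per pass over the data [9]. Methods designed for small memory keep a sketch of the discarded gradient entries [10], [11]. We know of no earlier proof of global convergence when thresholding follows every single measurement and nothing else is stored.

Our results, for independent Gaussian measurements, are the following.

- **Convergence.** The single-measurement recursion converges linearly from any $s$-sparse starting point, for a window of constant step sizes (Theorem IV.1). The window is nonempty for $s=K\le n^{1/3-\gamma}$ and for $2K\le s\le n^{1/2-\gamma}$. No minimum magnitude is imposed on the entries of $x^\star$.
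- **Networks.** DiFIGHT and MoDiFIGHT with a cyclic combination matrix therefore recover $x^\star$ from one measurement per node, on every sufficiently large connected network of polynomial size (Corollary IV.1).
- **Optimality.** With noise and $s=2K$, forwarding a single estimate is optimal in total bits up to polylogarithmic factors, in the range given in Theorem IV.2. Bounds of this order were known for specially designed algorithms [10]. What is new is that hard thresholding alone attains them.
- **Failure of averaging.** Without noise and from a zero start, MoDiFIGHT with the same step size fails if all weights are at most $1/(4\ln^4n)$, whichever nodes are activated (Theorem IV.3).

The proof does not rest on a contraction at each step. A retained entry outside the true support performs a random walk, returns near zero, and is replaced by a new index. An entry in the true support has a drift, and may escape for good. Thresholding thus runs many sequential tests in parallel, a principle that is used deliberately in adaptive sensing [15]. We prove that the tests turn over quickly enough.

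## II. Notation

$H_s$ keeps the $s$ entries of largest magnitude, and $\|\cdot\|$ is the Euclidean norm. We write $\lambda=\ln n$, and $\tilde O$ hides powers of $\lambda$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. We fix $\gamma\in(0,1)$ and assume throughout that $n\ge n_0(\gamma)$. The support of $x^\star$ is $\Lambda$, with $|\Lambda|\le K$. Indices outside $\Lambda$ are called *null*.

## III. Hard Thresholding with Forwarding

### A. Deterministic strategy

Let node $v$ hold one pair $(\phi_v,y_v)$, and let $f_v(z)=\frac12(y_v-\langle\phi_v,z\rangle)^2$. MoDiFIGHT with sparsity level $s\ge K$ is

$$x_v^{k+1}=H_s\Big(\sum_u a_{uv}\,H_s\big(x_u^k-\mu\nabla f_u(x_u^k)\big)\Big),\tag{1}$$

where $a_{uv}\ge0$ and $\sum_u a_{uv}=1$. DiFIGHT omits the inner $H_s$. In [1], $s=K$, and the randomized versions apply (1) only at selected nodes.

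Number the nodes in the order in which a depth-first traversal of a spanning tree first meets them. Set $a_{v-1,v}=1$, with indices modulo $L$. We call this the *forwarding matrix*. It is left stochastic, but it has zero diagonal, whereas [1] assumes positive self-weights. Messages are relayed along the traversal, so each tree link carries two messages per iteration.

With this matrix, both algorithms run $L$ copies of the recursion

$$x^{k+1}=H_s\big(x^k+\mu e_k\phi^k\big),\qquad e_k=y_k-\langle\phi^k,x^k\rangle .\tag{2}$$

During the first $L$ iterations, each copy meets a new measurement $(\phi^k,y_k)$ at every step.

### B. One active node

A single copy is enough. Then only one node is active at a time, as in the random persistence strategy of [1] and in incremental adaptive networks [14]. The estimate may follow any route chosen independently of the data. A node with $m$ measurements applies (2) to each of them at the first visit, and acts as a relay afterwards.

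To count bits, we allow each entry of $\mu e_k\phi^k$ to be rounded toward zero to a multiple of $\delta\ge0$. The case $\delta=0$ means no rounding. Ties in $H_s$ are broken in favour of larger $|\phi_i^k|$.

### C. Discussion of communication complexities

Each message has $s$ indices and $s$ values. With $\mu=c/(s\lambda)$, Theorem IV.1 gives the following.

| Sparsity level | Range | Measurements per halving of the error bound |
|---|---|---|
| $s=K$ | $K\le n^{1/3-\gamma}$ | $\tilde O(nK)$ |
| $s=2K$ | $s\le n^{1/2-\gamma}$ | $\tilde O(n)$ |
| $s\ge 2K$ | $s\le n^{1/2-\gamma}$ | $\tilde O(n\sqrt{K/s})$ |

A large network is unavoidable for (1), even without noise. Node $u$ can introduce a new index $i$ only if $|\phi_{u,i}|$ is among the $2s$ largest entries of its row. From a zero start, a given index therefore ever appears with probability at most $2sL/n$, whatever the weights, step sizes and activations.

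## IV. Theoretical Results

### A. Preliminaries and assumptions

The vector $x^\star$ and the initial estimates are fixed. Measurements are independent, with

$$y=\langle\phi,x^\star\rangle+\sigma\xi,\qquad \phi\sim\mathcal N(0,I_n),\quad \xi\sim\mathcal N(0,1),$$

where $\xi$ is independent of $\phi$ and $\sigma\ge0$. We use two standard inequalities.

**Lemma IV.1** (Bernstein). Let $X_l$ be martingale differences with conditional sub-exponential norms at most $B$, and let $|c_l|\le1$ be fixed. With probability at least $1-2e^{-t}$,

$$\Big|\sum_l c_lX_l\Big|\le CB\Big(\sqrt{t\textstyle\sum_l c_l^2}+t\Big).$$

The proof for independent summands [16, Section 2.8] applies after successive conditioning.

**Lemma IV.2.** Let $Z$ have independent centered entries bounded by $\eta$. For any event $\mathcal A$ of positive probability, $\|\mathbb E[Z\mid\mathcal A]\|^2\le2\eta^2\ln(1/\mathbb P(\mathcal A))$.

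*Proof.* The inequalities of Jensen and Hoeffding give $e^{\langle u,\mathbb E[Z\mid\mathcal A]\rangle}\le e^{\eta^2\|u\|^2/2}/\mathbb P(\mathcal A)$. Take $u=\mathbb E[Z\mid\mathcal A]/\eta^2$. ∎

### B. Notation used in the main results

Put

$$F=s-K+1,\qquad T=\lambda^{C}\,\frac{n}{F\mu}\sqrt{\frac Ks},$$

with $T$ rounded up to an integer. The condition on the step size is

$$\frac{s^2}{F}\,n^{\gamma-1}\le\mu\le\frac{c}{s\lambda}.\tag{3}$$

It implies $s\le\sqrt n$ and $\mu\ge1/n$.

### C. Main results

**Theorem IV.1.** Let $s\ge K$, assume (3), and let $x^0$ be $s$-sparse. With probability at least $1-n^{-14}$, the iterates of (2) satisfy, for all $k\le n^5$,

$$\|x^k-x^\star\|\le 7\cdot2^{-k/T}\|x^0-x^\star\|+C\sqrt{\mu s\lambda}\;\sigma+2n^{20}\delta .\tag{4}$$

The proof is in Appendix A. A union bound over the $L$ copies gives the network statement.

**Corollary IV.1.** Take any connected network of $L\le n^5$ nodes with one measurement each. Assume (3), and run DiFIGHT or MoDiFIGHT with the forwarding matrix from a common $s$-sparse $x^0$. With probability at least $1-n^{-9}$, every node's estimate satisfies (4) for all $k\le L$.

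For the next result, a *protocol* is any randomized procedure in which nodes write bits on a common blackboard. The next speaker is determined by the bits already written and the shared randomness. This includes protocols on any network with a fixed schedule.

**Theorem IV.2.** Let $1/n\le\epsilon\le\min\{\sigma,1/4\}$, $\sigma\le1$ and $Q=K\sigma^2/\epsilon^2$. Assume $KQ\le n^{1-\gamma}$, and let each of $L\le n^5$ nodes hold $m\le cQ/\lambda^2$ measurements. The task is for some node to estimate any $K$-sparse $x^\star$ with $\|x^\star\|\le1$ to error $\epsilon$, with probability at least $2/3$.

1. On every connected network with $L\ge\lambda^CnQ/(Km)$, forwarding one estimate with $s=2K$ solves the task using at most $\lambda^C\,nQ/m$ bits in total.
2. Every protocol that solves the task uses at least $c\lambda^{-2}\,nQ/m$ bits on some input.

The proof is in Appendix B. Part 2 follows the method of [10], [12], [13], and we claim no novelty for it. We include it so that both bounds refer to the same model.

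**Theorem IV.3.** Let $\sigma=0$, let $L\le n^5$ nodes hold one measurement each, and let $\mu>0$. Suppose that

$$\max\Big\{\max_{u,v}a_{uv},\ \frac sn\Big\}\le\frac1{(1+s\mu)^2\lambda^4}.$$

With probability at least $1-1/n$, MoDiFIGHT started at zero satisfies $\|x_v^k\|\le\|x^\star\|/\lambda$ for all $v$, all $k$ and every sequence of activated nodes.

The proof is in Appendix C. Under (3), the hypothesis holds whenever all weights are at most $1/(4\lambda^4)$. So with the same data, step size and message length, forwarding can succeed where averaging fails.

### D. Scope

The results are asymptotic, and the powers of $\lambda$ are large and unoptimized. Each copy of (2) uses each measurement once. We do not treat reuse of measurements, non-Gaussian rows, or $K\ge\sqrt n$. Optimality is proved only with noise and for $s=2K$.

## Appendix A: Proof of Theorem IV.1

### 1) Scales and a single step

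Write $r=x^\star-x$ and $\rho=(\|r\|^2+\sigma^2)^{1/2}$, so that $e\sim\mathcal N(0,\rho^2)$ given the past. Let $S$ be the set of $s$ indices kept by the last thresholding. Initially it is any $s$-set containing the support of $x^0$. The pair $(x,S)$ is a Markov chain, and a superscript $+$ denotes its next state.

Put $\ell=12\sqrt\lambda$ and $\omega=10\sqrt{\ln\lambda}$. A step is *regular* if $\|\phi\|_\infty\le\ell$ and $|e|\le\ell\rho$. This fails with probability at most $n^{-70}$.

We analyze the chain in which irregular steps leave the state unchanged. It agrees with (2) for $n^5$ steps, except with probability $n^{-65}$. Let $\Delta$ be the rounded increment on a regular step, and zero otherwise.

Fix a scale $R>0$ with $\delta\le n^{-20}R$, and define

$$\theta_0=2\mu\ell\omega R,\qquad \theta=2\mu\ell^2R,\qquad b=2C_1\sqrt{\mu\lambda}\,R,$$

$$a_0=C_2\,b\sqrt{s/K},\qquad h=C_3\,\mu\lambda R^2/a_0,\qquad w_0=\lceil\lambda/\mu\rceil .$$

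The constant $C_1\ge1$ comes from (7) below, and $C_3=C_1^2+C_1+900$. Taking $C_2$ large, and then $c$ in (3) small, ensures

$$\theta_0\le\theta\le b,\qquad 3\theta\le h\le a_0/2,\qquad 4b\le a_0\le R,\qquad 3b\sqrt{2s}\le R/4.\tag{5}$$

An index $j$ is *large* if $|x^\star_j|\ge a_0$. By flipping the signs of coordinates, we may assume that $x^\star$ is nonnegative.

For any fixed $i$ we can write

$$e=r_i\phi_i+\rho'g,\qquad \rho'=(\rho^2-r_i^2)^{1/2},\tag{6}$$

where $g$ is standard normal and independent of $\phi_i$. If $\rho'=0$, take $g$ independent of everything.

**Lemma A.1.** Suppose $\rho\le2R$.

1. $\|\Delta\|_\infty\le\theta$. Each $\Delta_i$ has sub-exponential norm at most $C\mu R$, and $|\mathbb E\Delta_i-\mu r_i|\le2n^{-20}R$.
2. If $i\notin S^+$, then $|x_i+\Delta_i|\le\|\Delta\|_\infty$.
3. Call a step *quiet* if it is regular and $|e|\le\omega R$. A step is quiet with probability at least $1-\lambda^{-12}$, and then $\|\Delta\|_\infty\le\theta_0/2$.
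4. If $\rho\ge R/4$, then for each $i$, with probability at least $c$, the step is quiet and $\operatorname{sgn}(r_i)\Delta_i\ge\mu R/5$. Here $\operatorname{sgn}(0)=1$.
5. A given index outside $S$ enters $S^+$ with probability at most $2s/n$.

*Proof.* For part 1, $e\phi_i$ is a product of Gaussians with mean $r_i$. Rounding changes the mean of $\Delta_i$ by at most $\delta$. By Cauchy–Schwarz, irregular steps change it by at most $CRn^{-35}$.

Part 2 is clear if $i\notin S$. Otherwise $i$ is displaced by some $i'\notin S$, whose new magnitude is $|\Delta_{i'}|$. Part 3 is the Gaussian tail bound.

For part 4, use (6). With constant probability, both $\operatorname{sgn}(r_i)\phi_i$ and $g$ lie in $[1,2]$. Then $\rho\le e\le3\rho$, and the claim follows on a regular step.

For part 5, an entering index has one of the $s$ largest values of $|\phi_i|$ among the $n-s$ indices outside $S$. These values are exchangeable. ∎

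In particular, an entry above $2\theta$ in magnitude is never dropped. An entry above $\theta_0$ is never dropped in a quiet step.

### 2) Control of individual entries

**Lemma A.2.** Suppose $\rho_0\le3R/2$. There is an event $\mathcal G$ of probability at least $1-n^{-20}$ on which the following hold up to time $n^5$.

(a) $\|r^k\|\le\|r^0\|+3b\sqrt{2s}$, and hence $\rho_k\le\rho_0+R/4$.

(b) If $i\in S^l$ for all $l\in[k-w_0,k]$, then $|r_i^k|\le2b$. If $i$ is also large, then $x_i^k\ge h$.

(c) If $k\ge w_0$, then $|r_i^k|\le|x_i^\star|+2b$ for every $i$.

(d) If $j$ is large and $x_j^{k_0}\ge h$, then $j\in S^k$ for all $k\ge k_0$.

*Proof.* Put $\zeta_i^l=(\Delta_i^l-\mu r_i^l)\mathbf 1\{\rho_l\le2R\}$. Let $\mathcal G$ be the event that, for all $i$ and all $k_0<k\le n^5$,

$$\Big|\sum_{l=k_0}^{k-1}(1-\mu)^{k-1-l}\zeta_i^l\Big|\le\beta:=C_1\mu R\big(\sqrt{\lambda\nu}+\lambda\big),\qquad \nu=\min\{k-k_0,1/\mu\}.\tag{7}$$

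Lemma IV.1, Lemma A.1(1) and a union bound give the stated probability. The conditional means of the $\zeta_i^l$ contribute at most $2n^{-20}R/\mu\le\mu R$. Note that $\beta\le b$.

Write $z^l=x^l+\Delta^l$. Suppose that $\rho_l\le2R$ for $l<k$, and that $i\in S^l$ for $k_0<l<k$. Unrolling the recursion gives

$$\big|x_i^\star-z_i^{k-1}-(1-\mu)^{k-k_0}r_i^{k_0}\big|\le\beta .\tag{8}$$

We prove (a) by induction on $k$. If $i\in S^l$ for all $1\le l\le k$, then (8) gives $|r_i^k|\le|r_i^0|+b$.

Otherwise, apply (8) and Lemma A.1(2) at the first time $l\ge1$ with $i\notin S^l$. This gives $|x_i^\star|\le|r_i^0|+b+\theta$. Applying (8) from the last such time gives

$$|r_i^k|\le|x_i^\star|+b.\tag{9}$$

In both cases $|r_i^k|\le|r_i^0|+3b$. Since $r^k$ is $2s$-sparse, (a) follows, and $\rho_k<2R$.

For (b), use (8) and $(1-\mu)^{w_0}\cdot2R\le2R/n\le b$. A large index then has $x_i^k\ge a_0-2b\ge h$. Part (c) follows from (b) and (9).

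For (d), suppose that $j$ has been retained from time $k_0$ through time $k-1$. We have $1-(1-\mu)^{k-k_0}\ge\mu\nu/2$ and $x_j^\star-h\ge a_0/2$. Thus (8) yields

$$z_j^{k-1}\ge h+\frac{\mu\nu a_0}{4}-C_1\mu R\big(\sqrt{\lambda\nu}+\lambda\big)\ge h-\frac{C_1^2\mu\lambda R^2}{a_0}-C_1\mu\lambda R>\theta .$$

By Lemma A.1(2), $j$ is retained again. ∎

It remains to show that every large index reaches level $h$.

### 3) Turnover, entry and escape

Call an index *weak* if it is null, lies in $S$, and has $|x_i|\le\theta_0$. Let $N$ be the number of weak indices. The first lemma forces weak indices to occur regularly.

Define

$$V(u)=u\ln\frac{3\mathrm e\,b}{u}\quad(0\le u\le3b),\qquad \Psi(x)=\sum_{i\notin\Lambda}V(|x_i|),$$

where $\mathrm e=\exp(1)$ and $V(0)=0$. The function $V$ is increasing and $V''(u)=-1/u$. Also $0\le V\le3b$ and $V(3\theta)\le C\theta\lambda$.

**Lemma A.3** (turnover). Suppose that $R/4\le\rho\le2R$, that all null entries have magnitude at most $2b$, and that some index of $\Lambda$ is outside $S$. Let $D$ count the indices of $\Lambda$ that leave $S$ in the next step. Then

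$$\mathbb E[\Psi(x^+)-\Psi(x)]\le-c\,F\,\frac{\mu^2R^2}{b}+C\theta\lambda\,(N+\mathbb ED).$$

*Proof.* Each departing index is replaced by one that adds at most $V(\theta)$ to $\Psi$. Hence

$$\Psi(x^+)-\Psi(x)\le V(\theta)D+\sum_{i\in S\setminus\Lambda}Y_i,$$

$$Y_i=V(|x_i+\Delta_i|)-V(|x_i|)+V(\theta)\mathbf 1\{i\notin S^+\}.$$

For a weak index, $Y_i\le C\theta\lambda$.

For any other index in the sum, assume by symmetry that $u=x_i>\theta_0$. If the step is quiet or $u>2\theta$, then $i$ is retained and $|\Delta_i|\le u/2$. Taylor's formula then gives

$$Y_i\le V'(u)\Delta_i-\frac{\Delta_i^2}{3u}.$$

In the remaining case $Y_i\le V'(u)\Delta_i+C\theta\lambda$, because $0\le V'(u)\le C\lambda$.

Since $r_i=-u$, Lemma A.1(1) gives $\mathbb E\Delta_i\le0$. Parts 3 and 4 of that lemma now give

$$\mathbb EY_i\le-\frac{c\mu^2R^2}{u}+C\theta\lambda^{-11}\mathbf 1\{u\le2\theta\}\le-\frac{c'\mu^2R^2}{b}.$$

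The last step uses $\mu^2R^2/u\ge c\theta\lambda^{-2}$ for $u\le2\theta$.

Finally, $S$ contains at least $F$ null indices, so at least $F-N$ of them satisfy this bound. Since $\mu^2R^2/b\le\theta$, the lemma follows. ∎

**Lemma A.4** (entry). Suppose that $R/4\le\rho\le2R$ and $j\in\Lambda\setminus S$. Then

$$\mathbb P(x_j^+\ge2\theta_0)\ge\lambda^{-C}N/n.$$

*Proof.* We may assume $N\ge1$. Use (6) for the index $j$, noting that $r_j=x_j^\star>0$. Define $q$ by $\mathbb P(|g|\ge q)=N/(8n)$. Since $N\le\sqrt n$, we have $\sqrt\lambda/2\le q\le2\sqrt\lambda$.

Put $\Omega=800\omega$, so that $\Omega+1\le q/4$ for large $n$. The event

$$\mathcal E=\{\phi_j\ge q,\ \ \Omega\le g\le\Omega+1\}$$

has probability at least $\lambda^{-C}N/n$.

On $\mathcal E$ we have $e\ge(r_j+\rho')\Omega\ge\Omega R/4$, and therefore $\mu eq\ge4\theta_0$. If the step is regular, then $\Delta_j\ge\frac78\mu eq\ge2\theta_0$.

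Only three kinds of index can then rank above $j$:

- the $s-N$ indices of $S$ that are not weak;
- indices outside $S$ with $|\phi_i|\ge q$;
- weak indices with $|\phi_i|\ge q/2$.

Indeed, any other weak index has $|x_i+\Delta_i|\le\theta_0+\mu eq/2\le\frac34\mu eq$.

Condition on values of $(\phi_j,g)$ in $\mathcal E$. Each $\phi_i$ with $i\ne j$ is Gaussian with variance at most 1 and mean of magnitude at most $\Omega+1$. It is standard if $r_i=0$.

Null indices outside $S$ thus contribute an expected $N/8$ or fewer indices of the second kind. Shifting the level $q$ by $\Omega+1$ changes a Gaussian tail by a factor $\exp(O(q\Omega))=n^{o(1)}$. So indices of $\Lambda$ contribute at most $KNn^{-1+o(1)}=o(N)$. The third kind also has expected size $o(N)$.

By Markov's inequality, with conditional probability at least $1/2$ the last two kinds together have fewer than $N$ members. Then fewer than $s$ indices rank above $j$, and $j$ enters. Subtracting the probability $n^{-70}$ of an irregular step completes the proof. ∎

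Let $U$ be the continuously differentiable convex function that is zero on $(-\infty,\theta_0]$, equals $(u-\theta_0)^2/2$ on $[\theta_0,3\theta]$, and is affine beyond $3\theta$.

**Lemma A.5** (escape). If $R/4\le\rho\le2R$, $j$ is large and $x_j<h$, then $\mathbb EU(x_j^+)\ge U(x_j)$.

*Proof.* This is trivial if $x_j\le\theta_0$. Otherwise note that $r_j\ge a_0/2$, so $\mathbb E\Delta_j\ge0$. If $x_j>2\theta$, then $j$ is retained and Jensen's inequality applies.

If $\theta_0<x_j\le2\theta$, then

$$U(x_j+\Delta_j)\ge U(x_j)+U'(x_j)\Delta_j+\tfrac12\max\{\Delta_j,0\}^2 .$$

By Lemma A.1(4), the last term has mean at least $c\mu^2R^2$. The index can be dropped only in a step that is not quiet, and the loss is then at most $U(\theta)\le\theta^2$. The expected loss is at most $\theta^2\lambda^{-12}=o(\mu^2R^2)$. ∎

### 4) One trial

Put $w=\lceil\lambda^3s/(F\mu)\rceil\ge w_0$. The lower bound in (3) gives $sw/n=o(1)$.

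**Lemma A.6.** Suppose that $\rho_0\le3R/2$ and $j$ is large. Let $\mathcal W$ be the event that $x_j^k\ge h$ or $\rho_k<R/4$ for some $k\le4w$. Then

$$\mathbb P(\mathcal W)\ge p:=\lambda^{-C}\,\frac{Fw\mu}{n}\sqrt{\frac sK}.$$

*Proof.* Since $p=o(1)$, we may assume $\mathbb P(\mathcal W)\le1/8$. We wait for $j$ to be outside $S$, bound the chance that it enters at a useful height, and then bound the chance that it escapes.

*Waiting.* Let $k_0$ be the first time at or after $w_0$ with $j\notin S^{k_0}$, capped at $2w_0$. By Lemma A.2(b), $j\notin S^{k_0}$ on $\mathcal G\setminus\mathcal W$.

Let $\tau$ be the first time at or after $k_0$ at which $j\in S$, or $\rho\notin[R/4,2R]$, or a null entry exceeds $2b$ in magnitude. Cap it at $k_0+w$. Lemma A.2(a), (c) and Lemma A.1(5) give

$$\mathbb P(\tau<k_0+w)\le\mathbb P(\mathcal G^c)+\mathbb P(\mathcal W)+2sw/n\le\tfrac12 .$$

Thus $\mathbb E(\tau-k_0)\ge w/2$.

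*Entry.* Between $k_0$ and $\tau$, departures of indices of $\Lambda$ number at most $K$ plus their entries. The expectation is at most $K+2Ksw/n\le2K$. Sum Lemma A.3 over $k_0\le k<\tau$, using $0\le\Psi\le3bs$:

$$c\,Fw\,\frac{\mu^2R^2}{b}\le3bs+C\theta\lambda\Big(2K+\mathbb E\sum_{k_0\le k<\tau}N_k\Big).$$

By the choice of $w$, both $bs$ and $\theta\lambda K$ are of smaller order than the left side. Hence

$$\mathbb E\sum_{k_0\le k<\tau}N_k\ge c\lambda^{-5/2}Fw\sqrt\mu .$$

Let $\mathcal H=\{\tau>k_0,\ x_j^\tau\ge2\theta_0\}$. The events $\{k_0\le k<\tau,\ x_j^{k+1}\ge2\theta_0\}$ are disjoint, because each forces $\tau=k+1$. Lemma A.4 therefore gives

$$\mathbb P(\mathcal H)\ge\lambda^{-C}Fw\sqrt\mu/n.\tag{10}$$

*Escape.* On $\mathcal H$, let $\tau'$ be the first time at or after $\tau$ at which $x_j\ge h$, or $j\notin S$, or $\rho\notin[R/4,2R]$. Cap it at $\tau+w_0\le4w$.

We have $x_j^{\tau'}\le h+\theta\le2h$, so $U(x_j^{\tau'})\le6\theta h$. On $\mathcal G\setminus\mathcal W$, Lemma A.2(b) forces $j\notin S^{\tau'}$, so $U(x_j^{\tau'})=0$. Lemma A.5 and optional stopping give

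$$\tfrac12\theta_0^2\,\mathbb P(\mathcal H)\le6\theta h\,\big(\mathbb P(\mathcal W)+n^{-20}\big).$$

Finally,

$$\frac{\theta_0^2}{\theta h}=\frac{2\omega^2a_0}{C_3\lambda R}\ge\frac c\lambda\sqrt{\frac{\mu s}{K}}.$$

Combine this with (10). The resulting bound is at least $\lambda^{-C}/n$, so the term $n^{-20}$ can be absorbed. ∎

### 5) Completion of the proof

Suppose first that $\rho_0\le R$. For each large $j$, apply Lemma A.6 on $\lceil25\lambda/p\rceil$ consecutive blocks of length $4w$. On $\mathcal G$, every block starts with $\rho\le5R/4$. The probability that $\mathcal G$ holds and all blocks fail for $j$ is at most $n^{-25}$.

Choose the exponent in $T$ so that $4w\lceil25\lambda/p\rceil+w_0\le T$. With probability at least $1-2n^{-20}$, Lemma A.2(a) holds, together with one of two alternatives:

(i) $\rho_k<R/4$ for some $k\le T$;

(ii) every large index reaches level $h$ by time $T-w_0$.

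In case (ii), let $T\le k\le n^5$. By Lemma A.2(b)–(d), large and null indices have $|r_i^k|\le2b$. The other indices have $|r_i^k|\le a_0+2b$. Therefore

$$\|r^k\|\le2b\sqrt{2s}+a_0\sqrt K\le C\sqrt{\mu s\lambda}\,R.\tag{11}$$

If $R\ge4\sigma$ and $c$ in (3) is small, either alternative gives a time $k\le T$ with $\rho_k\le R/2$.

Now consider a general start. If $\rho_0=0$, there is nothing to prove. Otherwise set

$$R_l=\max\{2^{-l}\rho_0,\ 4\sigma,\ n^{20}\delta\}.$$

By the strong Markov property, the preceding argument yields stopping times $k_l\le lT$ with $\rho_{k_l}\le R_l$. Each stage fails with probability at most $2n^{-20}$, and at most $n^5$ stages are needed.

Let $(l+1)T\le k<(l+2)T$, and use the argument started at $k_l$ with $R=R_l$.

- If $R_l=4\sigma$, alternative (i) is impossible because $\rho\ge\sigma$. Then (11) gives (4).
- Otherwise, $\|r^k\|\le5R_l/4$ by Lemma A.2(a). This gives (4) if $R_l=n^{20}\delta$.
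- In the remaining case $R_l=2^{-l}\rho_0>4\sigma$, so $\rho_0\le\frac43\|r^0\|$. Since $2^{-l}\le4\cdot2^{-k/T}$, (4) follows again.

For $k<T$, (4) follows from Lemma A.2(a) with $R=R_0$. The total failure probability, including irregular steps, is at most $n^{-14}$. ∎

## Appendix B: Proof of Theorem IV.2

**Part 1.** Take $s=2K$, $x^0=0$, $\delta=n^{-22}$ and $\mu=c/(Q\lambda)$. Condition (3) holds with $\gamma/2$ in place of $\gamma$. By (4), the error is at most $\epsilon$ after $C\lambda T\le\lambda^{C}nQ/K$ measurements.

A depth-first traversal visits $L'$ nodes in at most $2L'$ hops, so $\lambda^CnQ/(Km)$ messages suffice. By (4), all entries stay bounded by an absolute constant with high probability. Abort if they do not. Each message then has $O(K\lambda)$ bits.

**Part 2.** Suppose the protocol always uses at most $B$ bits. Put $a=4\epsilon/\sqrt K$, and consider $x^\star=a\mathbf 1_\Lambda$ with $|\Lambda|=K$. Let the estimating node also announce the set $\hat\Lambda$ of the $K$ largest entries of its estimate.

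Pair each index of $\Lambda\setminus\hat\Lambda$ with one of $\hat\Lambda\setminus\Lambda$. Each pair contributes at least $a^2/2$ to the squared error. An error of at most $\epsilon$ thus implies $|\Lambda\setminus\hat\Lambda|\le K/8$.

By averaging, there is a set $\Lambda_0$ of size $K-1$ such that

$$\frac1{n'}\sum_{i\notin\Lambda_0}P_i(i\in\hat\Lambda)\ge\frac7{12}.\tag{12}$$

Here $n'=n-K+1$, and $P_i$ is the law when $\Lambda=\Lambda_0\cup\{i\}$.

Write each observation as

$$y=a\sum_{l\in\Lambda_0}\phi_l+\sqrt{\sigma^2+a^2}\,\xi'.$$

Under $P_i$, the standard normal $\xi'$ has correlation $\varrho=a/\sqrt{\sigma^2+a^2}\le4/\sqrt Q$ with $\phi_i$. Let $P_0$ make $\xi'$ independent of $\phi$. Under $P_0$, the average in (12) is at most $K/n'=o(1)$.

We condition on all values of $\xi'$, the columns in $\Lambda_0$, and the protocol's randomness. These have the same law under every hypothesis. Then $dP_i/dP_0=\prod_vZ_{v,i}$, where $Z_{v,i}$ depends only on column $i$ at node $v$.

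The variable $\ln Z_{v,i}$ is a sum over $m$ rows of the terms

$$-\tfrac12\ln(1-\varrho^2)+\frac{2\varrho\phi_i\xi'-\varrho^2(\phi_i^2+\xi'^2)}{2(1-\varrho^2)}.$$

Before conditioning, these are independent under both $P_0$ and $P_i$, with means $O(\varrho^2)$ and sub-exponential norms $O(\varrho)$. Put $\eta=C\lambda\sqrt{m/Q}\le1/2$. By Lemma IV.1, $|Z_{v,i}-1|\le\eta/2$ except with probability $n^{-10}$ under either law.

Replace $Z_{v,i}$ by 1 on the exceptional event, and shift it to have conditional mean 1. Now $|Z_{v,i}-1|\le\eta$ always. Each $P_i$ has changed by $O(n^{-5})$ in total variation.

The inputs that produce a given transcript form a product set $\prod_v\mathcal A_v$. The likelihood ratio of the transcript is therefore $\prod_vM_{v,i}$, where $M_{v,i}=\mathbb E_0[Z_{v,i}\mid\mathcal A_v]$ and $\mathbb E_0M_{v,i}=1$.

Use $-\ln M\le-(M-1)+(M-1)^2$ for $M\ge1/2$, and then Lemma IV.2. For the laws of the transcript, we obtain

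$$\sum_i\mathrm{KL}(P_0\|P_i)\le\sum_{v,i}\mathbb E_0(M_{v,i}-1)^2\le2\eta^2\,\mathbb E_0\ln\frac1{\prod_vP_0(\mathcal A_v)}\le2\eta^2(B+K\lambda).$$

By (12) and Pinsker's inequality, $\eta^2(B+K\lambda)/n'\ge1/4$. Since $K\le\sqrt n$, this gives $B\ge cnQ/(m\lambda^2)$. ∎

## Appendix C: Proof of Theorem IV.3

The case $x^\star=0$ is trivial, so scale to $\|x^\star\|=1$. Put

$$\Gamma=1+s\mu,\qquad \varepsilon_0=\Gamma^{-2}\lambda^{-4},\qquad t=\frac{c_0}{\Gamma\lambda},\qquad \eta=C_0\ell t^2,$$

with $\ell=12\sqrt\lambda$ as before. We will choose $C_0$ large and then $c_0\le1/(144C_0)$. This ensures $s\ell\mu\eta\le t$ and $\eta/t\le\lambda^{-1/2}$.

Define $q$ by $\mathbb P(|g|\ge q)=100\lambda s/n$ for standard normal $g$. Since $q\le2\sqrt\lambda$, we have $\mathbb P(|g|\ge q-2\lambda^{-1/2})\le C\lambda s/n$.

Gaussian tail bounds and Chernoff bounds show that the following hold with probability at least $1-1/n$.

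- All $|\phi_{u,i}|$ and $|y_u|$ are at most $\ell$.
- Every row has at least $s$ entries of magnitude at least $q$.
- For every $v$, $\sum_ua_{uv}\mathbf 1\{|y_u|\le2t\}\le Ct$.
- For every $v$ and $i$, $\sum_ua_{uv}\mathbf 1\{|\phi_{u,i}|\ge q-2\lambda^{-1/2}\}\le C\lambda\varepsilon_0$.

The constant $C$ does not depend on $c_0$ once $n$ is large.

We claim that, on this event, the property "$\|x_u\|_\infty\le\mu\eta$ for all $u$" is preserved by any update. Under this property, the residual $e_u=y_u-\langle\phi_u,x_u\rangle$ satisfies $|e_u-y_u|\le s\ell\mu\eta\le t$.

If $|y_u|\le2t$, every entry sent by $u$ has magnitude at most $\mu\eta+3\mu t\ell\le4\mu t\ell$.

Otherwise $t\le|e_u|\le2\ell$, and every entry sent has magnitude at most $3\mu\ell^2$. At least $s$ entries of $x_u+\mu e_u\phi_u$ have magnitude at least $\mu|e_u|q-\mu\eta$. So index $i$ is sent only if $|\phi_{u,i}|\ge q-2\eta/t$.

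Each entry of the average in (1) therefore has magnitude at most

$$C\mu\ell t^2+C\mu\ell^2\lambda\varepsilon_0 .$$

The second term is of smaller order than the first. For large $C_0$ the total is at most $\mu\eta$, which proves the claim.

The property holds at the zero start, and hence forever. It gives $\|x_v^k\|\le\sqrt s\,\mu\eta\le t\le1/\lambda$. ∎

## References

[1] S. Mukhopadhyay and M. Chakraborty, "Deterministic and randomized diffusion based iterative generalized hard thresholding (DiFIGHT) for distributed sparse signal recovery," arXiv:1804.08265.

[2] A. Zaki, P. P. Mitra, L. K. Rasmussen, and S. Chatterjee, "Estimate exchange over network is good for distributed hard thresholding pursuit," arXiv:1709.07731.

[3] C. Amiraz, R. Krauthgamer, and B. Nadler, "Recovery guarantees for distributed-OMP," arXiv:2209.07230.

[4] S. Patterson, Y. C. Eldar, and I. Keidar, "Distributed compressed sensing for static and time-varying networks," arXiv:1308.6086.

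[5] M. Maros, G. Scutari, Y. Sun, and G. Cheng, "Decentralized sparse linear regression via gradient-tracking," arXiv:2201.08507.

[6] N. Nguyen, D. Needell, and T. Woolf, "Linear convergence of stochastic iterative greedy algorithms with sparse constraints," *IEEE Trans. Inf. Theory*, 2017.

[7] J. Shen and P. Li, "A tight bound of hard thresholding," *J. Mach. Learn. Res.*, 2018.

[8] P. Zhou, X. Yuan, and J. Feng, "Efficient stochastic gradient hard thresholding," *NeurIPS*, 2018.

[9] H. Jeong and D. Needell, "Linear convergence of reshuffling Kaczmarz methods with sparse constraints," preprint, 2023.

[10] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," *COLT*, 2015.

[11] A. Aghazadeh et al., "MISSION: Ultra large-scale feature selection using count-sketches," *ICML*, 2018.

[12] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*, 2014.

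[13] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," arXiv:1506.07216.

[14] C. G. Lopes and A. H. Sayed, "Incremental adaptive strategies over distributed networks," *IEEE Trans. Signal Process.*, 2007.

[15] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," *IEEE Trans. Inf. Theory*, 2014.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
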